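# When Does the Multiplier Ball Cover the Population Contrast?

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical claims about a steering direction rest on a confidence set for the mean activation difference. The Gaussian multiplier bootstrap ball is used for this purpose with far fewer examples than dimensions, where the bootstrap can be inconsistent. We prove that the ball nevertheless attains its nominal coverage asymptotically, uniformly over all dimensions and covariance matrices. The only distributional assumption is a bound on a standardized $k$th moment of the norm, for some $k>4$. With $T$ independent units, the worst-case undercoverage has exact order $T^{-(k-4)/(3k-8)}$. This is $T^{-1/3}$ for bounded data, and it does not vanish at $k=4$. For $k>4$, the radius is within a factor $1+O(T^{-1/2})$ of the oracle radius, and an enlargement of that order gives nominal coverage in finite samples. The proof uses a Berry–Esseen bound for quadratic statistics at upper quantiles that needs no eigenvalue condition.

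## 1 Introduction

A steering vector is commonly an average of activation differences (Rimsky et al., 2024). SteerCert (Anonymous, 2027) reports a claim about its population version only if the claim holds throughout a confidence set. Its error guarantee is therefore a coverage guarantee. The set it uses is a Gaussian multiplier ball, whose coverage is proved there as $T\to\infty$ in fixed dimension. The public constructions it assesses have dimension 4,096 and at most 1,000 examples. That paper accordingly labels its verdicts approximate, and leaves open whether its balls are wider than necessary.

Bootstrap coverage is usually proved by showing that the bootstrap law approximates the sampling law. Without restrictions on the covariance, this approximation is false (Sec. 2.2). We show that its error has a favorable sign. The diffuse part of the covariance estimation error acts as extra Gaussian noise in the bootstrap statistic, which raises every quantile above the median. The error of Gaussian approximation can have either sign. Both effects grow with the effective rank, and their balance determines the worst-case coverage.

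**Contributions.**

- **The unmodified ball covers in every dimension.** We bound its noncoverage without symmetry, eigenvalue conditions, or moment equivalence for projections (Thm. 1).
- **The worst-case undercoverage is determined up to constants.** Upper and lower bounds match for every moment order $k\ge4$ (Thm. 2).
- **The radius is nearly optimal among balls about the sample mean.** A vanishing enlargement removes all undercoverage (Thm. 3).

## 2 Setup and Motivation

### 2.1 Preliminaries and Setup

**Statistical setup.** Let $W_1,\dots,W_T\in\mathbb R^d$ be iid with mean $\Delta$ and covariance $\Sigma\ne0$. A unit may be one contrast pair or the summary of one independently drawn template. For $K>1$ and $4\le k\le\infty$, let $\mathcal P_{k,K}$ contain all laws, in all dimensions, with
$$
(\mathbb E\|W_1-\Delta\|^k)^{1/k}\le K(\operatorname{tr}\Sigma)^{1/2}.
$$
At $k=\infty$ the left side is the essential supremum. Define the effective rank and two exponents by
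$$
r:=\frac{(\operatorname{tr}\Sigma)^2}{\|\Sigma\|_F^2}\in[1,d],\qquad a:=\frac{k}{4k-8},\qquad \gamma:=\frac{k-4}{3k-8},
$$
with $a=1/4$ and $\gamma=1/3$ at $k=\infty$.

**The multiplier ball.** For independent standard normal $g_t$, let $R^*$ be the conditional $(1-\delta)$-quantile of $\|T^{-1}\sum_t g_t(W_t-\bar W)\|$. The ball is $\mathfrak B^*:=\{\theta:\|\theta-\bar W\|\le R^*\}$.

Unless stated otherwise, $0<\delta<1/2$. Positive constants $c,C,T_0$ depend only on $(\delta,k,K)$ and may change between lines.

### 2.2 Motivating Examples

**Coverage without consistency.** Let $W_t$ be uniform on the signed coordinate vectors in dimension $T^3$. With probability at least $1-1/T$ the sample is orthonormal. Then $T\|\bar W\|^2=1$, while its bootstrap version has law $\chi^2_{T-1}/T$. The Kolmogorov distance between the sampling and bootstrap laws tends to $1/2$. Yet coverage tends to one if $\delta<1/2$. It tends to zero if $\delta>1/2$.

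The choice of multipliers also matters. With random signs, the bootstrap statistic is $1-\bar g^2$, and coverage tends to zero at every level.

**A rare component.** Add a coordinate that is nonzero on about $s^2$ of the $T$ units. Its count is discrete, which can cost order $1/s$ in coverage. If its amplitude is bounded, the orthonormal coordinates supply extra coverage of order $T/s^4$. These quantities balance at $s\asymp T^{1/3}$. Appendix D makes this calculation rigorous.

## 3 Coverage in Every Dimension

**Theorem 1 (Coverage under a moment bound).** *Let $k>4$ and $\bar r:=\min\{r,T\}$. For every law in $\mathcal P_{k,K}$ and every $T\ge2$,*
$$
\mathbb P\{\Delta\notin\mathfrak B^*\}\le\delta+C\frac{\bar r^{\,a}}{\sqrt T}-c\,\frac{\bar r}{T}.\tag{1}
$$

The positive term is the cost of Gaussian approximation. The negative term is the gain from estimating the covariance. At bounded effective rank the undercoverage is $O(T^{-1/2})$, however ill-conditioned $\Sigma$ is. Once $\bar r\ge CT^{1-\gamma}$, there is no undercoverage.

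**False claims.** SteerCert simulates its radius using an order statistic that falls below $R^*$ with probability at most $\eta_{\rm MC}$ (Anonymous, 2027, Appendix D.4). Maximizing (1) over $\bar r$ therefore gives
$$
\mathbb P\{\text{some reported claim is false}\}\le\delta+\eta_{\rm MC}+CT^{-\gamma}
$$
in every dimension. This holds simultaneously for all signal, direction and response claims read from the same ball.

**Proof outline.** After scaling and removal of its diagonal, the squared error is a quadratic statistic. Lemma 5 bounds the bootstrap threshold from below by the Gaussian quantile, plus a linear fluctuation, plus a positive multiple of the squared covariance error. We move the fluctuation into the statistic. Proposition 6 then compares that statistic with its Gaussian counterpart.

## 4 Theoretical Limits on Calibration

### 4.1 Sample Size and Worst-Case Undercoverage

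**Theorem 2 (Exact order of undercoverage).** *For $4\le k\le\infty$ and $T\ge T_0$,*
$$
cT^{-\gamma}\le\sup_{P\in\mathcal P_{k,K}}\mathbb P_P\{\Delta\notin\mathfrak B^*\}-\delta\le CT^{-\gamma}.
$$

The exponent is $1/3$ for bounded data, $1/4$ with eight moments, and zero with four. Two moments suffice for a fixed law in fixed dimension. A uniform guarantee over these classes holds exactly when $k>4$.

### 4.2 Width of the Ball

Let $R_{\rm or}$ be the $(1-\delta)$-quantile of $\|\bar W-\Delta\|$. It is the smallest deterministic radius that gives coverage $1-\delta$ under the true law.

**Theorem 3 (Oracle width and finite-sample coverage).** *For $k>4$, every law in $\mathcal P_{k,K}$, and $T\ge T_0$,*
$$
\mathbb E\left|\frac{R^*}{R_{\rm or}}-1\right|\le\frac C{\sqrt T},\qquad
\mathbb P\left\{\|\bar W-\Delta\|\le\Big(1+\frac C{\sqrt T}\Big)R^*\right\}\ge1-\delta.
$$

Coverage may thus be close to one while the radius is almost correct. Even oracle recalibration would barely shrink the ball. A substantial gain requires a different shape or center.

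## 5 Related Work

**Approximation on balls.** Gaussian and bootstrap approximations for Euclidean norms are developed by Spokoiny & Zhilova (2015), Xu et al. (2019), Giessing & Fan (2020), and Fang & Koike (2024). Recent Hilbert-space bounds include Naumov et al. (2026) and Chakraborty & Das (2026). These works bound distances between laws. By Sec. 2.2, no such bound for the multiplier bootstrap can vanish uniformly over $\mathcal P_{k,K}$. Wang & Xu (2022) allow arbitrary spectra for a different randomization test, under a moment condition on quadratic forms.

**Conservative resampling.** Arlot et al. (2010) and Maillard & Saumard (2026) construct high-dimensional regions using concentration or symmetry, with correction terms in the radius. Theorems 1 and 2 concern the uncorrected quantile. The upward bias of the squared Frobenius norm of a sample covariance is classical (Bai & Saranadasa, 1996). We quantify the coverage that this bias provides.

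**Proof techniques.** Over all thresholds and spectra, Gaussian approximation of quadratic statistics can be very slow (Huang & Orbanz, 2024). Proposition 6 avoids this by using a positive semidefinite kernel and thresholds above the median. Its proof combines Malliavin-type integration by parts, Stein's exchangeable pairs, and Lindeberg replacement. The monotonicity argument for threshold crossings is due to Shao & Zhang (2019). Our use of Ehrhard's inequality follows Paouris & Valettas (2018). The lower bound builds on the oscillating coverage of the binomial Wald interval (Brown et al., 2002).

## 6 Conclusion

A bound on slightly more than four moments of the norm calibrates the Gaussian multiplier ball in every dimension, including where the bootstrap is inconsistent. Its worst-case undercoverage has order $T^{-\gamma}$, and its radius is close to the oracle radius.

**Limitations, scope, and future work.** We do not evaluate the constants, so the results do not numerically certify a particular experiment. The moment bound is an assumption about the population. Sampling without replacement from a fixed file, with or without stratification, is not covered.

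## A Gaussian quadratic forms

For $A\succeq0$, put $Q_A:=Z^\top AZ-\operatorname{tr}A$ with $Z$ standard normal, and let $q(A)$ be its $(1-\delta)$-quantile. Write $\Phi,\phi$ for the normal distribution function and density, and put $z:=\Phi^{-1}(1-\delta)>0$.

Fix $\Lambda\succeq0$ with $\|\Lambda\|_F=1$. Put $q_0:=q(\Lambda)$ and $G_t:=\Lambda(\Lambda+tI)^{-1}$, and let $p$ be the density of $Q_\Lambda$. No constant below depends on $\Lambda$ or $d$.

### A.1 Auxiliary results

**Lemma 4 (Upper quantiles).**

1. *$|q_0|\le C$, and $\kappa:=p(q_0)/\phi(z)\ge c$. For all $x$, $\mathbb P\{Q_\Lambda\le q_0+x\}\le\Phi(z+\kappa x)$.*
2. *There are constants $0<c_1<1/2$ and $0<t_0\le c_1/4$ with $q_0+\operatorname{tr}(\Lambda G_t)\ge8c_1$ for $0<t\le t_0$.*
3. *There is a constant $0<c_2\le c_1/2$ with $c\le p(x)\le C$ for $|x-q_0|\le2c_2$.*

*Proof.* (1) Chebyshev's inequality bounds $|q_0|$. Ehrhard's (1983) inequality states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Apply it to dilates of $\{y:y^\top\Lambda y\le1\}$ and compose with the concave function $\sqrt{x+\operatorname{tr}\Lambda}$. It follows that $\Phi^{-1}(\mathbb P\{Q_\Lambda\le x\})$ is concave. Its tangent at $q_0$ has slope $\kappa$, which gives the inequality. The $(1-\delta/2)$-quantile is at most $C$, so $\kappa\ge c$.

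(2) The characteristic function of $Q_\Lambda$ at $s$ has modulus at most $(1+4s^2)^{-1/4}$. By Esseen's concentration inequality, intervals of length $h$ have probability at most $C\sqrt h$. Hence the median $m_0$ satisfies $q_0-m_0\ge c$.

Put $\mu:=\operatorname{tr}(\Lambda G_t)$. Then $Q_\Lambda+\mu\ge Q_{\Lambda(I-G_t)}$, whose variance is at most $2t\mu$. A median is within one standard deviation of the mean. Thus $m_0+\mu\ge-2\sqrt t$ if $\mu\le2$, and $m_0+\mu\ge2-\sqrt2$ otherwise. This proves (2).

(3) Let $w:=se^{i\pi/3}$ and $M_A(w):=\prod_j(1-2w\lambda_j)^{-1/2}e^{-w\lambda_j}$, over the eigenvalues of $A$. For $A\ne0$, $v\ge0$, $x>-\operatorname{tr}A$, and an independent standard normal $Z_0$,
$$
\mathbb P\{Q_A+\sqrt{2v}Z_0>x\}=\frac13+\frac1\pi\int_0^\infty\operatorname{Im}\big[M_A(w)e^{vw^2-wx}\big]\frac{ds}s.\tag{2}
$$
This is Fourier inversion with the contour rotated from angle $\pi/2$ to $\pi/3$. The bracket is $O_A(|w|^{-1/2})$ in that sector, and the small arc at the origin contributes $-1/6$.

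With $y=2s\lambda_j$, the negative log-modulus of the $j$th factor of $M_A$ is $[y+\log(1-y+y^2)]/4$. This is at least $y^2/8$ for $y\le1$ and at least $y/4$ for $y\ge1$. It is therefore at least $yg/4-g^2/8$ for every $g\in[0,1]$. Take for $g$ the diagonal entries of $G:=G_{t_0}$ in an eigenbasis of $A$. Since $\|G\|_F\le1/t_0$ and $\operatorname{Re}w^2\le0$,
$$
|M_A(w)e^{vw^2-wx}|\le C\exp\{-s(x+\operatorname{tr}(AG))/2\}.\tag{3}
$$
Differentiating (2) now bounds $p$ and $|p'|$ on $[q_0-2c_1,\infty)$. Together with $p(q_0)\ge c$, this proves the claim. □

### A.2 Diffuse perturbations raise the quantile

Put $R_0:=(I-2w\Lambda)^{-1}$. For symmetric $E$, define
$$
N(E)^2:=\int_0^\infty|\operatorname{tr}(E\Lambda R_0)|^2e^{-c_1s}ds+\operatorname{tr}(EG)^2+\|\Lambda E\|_F^2+\|E^2\|_F^2 .
$$

**Lemma 5 (Quantile expansion).** *There is a symmetric $H$, depending only on $\Lambda$ and $\delta$, with $-C\Lambda\preceq H\preceq C\Lambda$ and the following property. For each $V>0$ there are $e_0,c_V,C_V>0$ such that, if $\Lambda+E\succeq0$, $\|E\|_F^2\le V$ and $N(E)\le e_0$, then*
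$$
q(\Lambda+E)\ge q_0+\operatorname{tr}(HE)+c_V\|E\|_F^2-C_VN(E)^2.
$$
*Moreover, $|q(A)-q(B)|\le C\|A-B\|_F$ for all $A,B\succeq0$.*

*Proof.* Write $v=\|E\|_F^2$ and $N=N(E)$. For $\theta\in[0,1]$, put
$$
A_\theta=\Lambda+\theta E,\qquad R_\theta=(I-2wA_\theta)^{-1},\qquad F_\theta=M_{A_\theta}(w)e^{(1-\theta^2)vw^2}.
$$
Then $\|R_\theta\|_{\rm op}\le2$. For $x\ge q_0-2c_1$ and small $e_0$, (3) gives $|F_\theta e^{-wx}|\le Ce^{-2c_1s}$.

The identities $R_\theta-I=2wA_\theta R_\theta$ and $A_\theta R_\theta=\Lambda R_0+\theta R_\theta ER_0$ give
$$
\partial_\theta\log F_\theta=2w^2\operatorname{tr}(E\Lambda R_0)+2\theta w^2\big[\operatorname{tr}(ER_\theta ER_0)-v\big].
$$
The last bracket equals $2w\operatorname{tr}(ER_\theta E\Lambda R_0)+2w\operatorname{tr}(ER_\theta A_\theta E)$, which is $O(sN\sqrt v)$. Define
$$
H:=\frac1{\pi p(q_0)}\int_0^\infty\operatorname{Im}\big[2w^2\Lambda R_0M_\Lambda(w)e^{-wq_0}\big]\frac{ds}s .
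$$
It commutes with $\Lambda$ and satisfies the stated bounds.

Insert $F_1-F_0=\int_0^1F_\theta\,\partial_\theta\log F_\theta\,d\theta$ into (2). In the term containing $\operatorname{tr}(E\Lambda R_0)$, replace $F_\theta$ by $F_0$, then $F_0$ by $M_\Lambda$, then $x$ by $q_0$. Allowing constants to depend on $V$, these steps cost $O(N^2+N\sqrt v)$, $O(Nv)$ and $O(N|x-q_0|)$. Hence
$$
\mathbb P\{Q_{\Lambda+E}>x\}=\mathbb P\{Q_\Lambda+\sqrt{2v}Z_0>x\}+p(q_0)\operatorname{tr}(HE)+O\big(N^2+N\sqrt v+N|x-q_0|\big).\tag{4}
$$

By Lemma 4(1), the probability on the right is at least $1-\Phi((z+\kappa(x-q_0))/\sigma)$, where $\sigma:=\sqrt{1+2\kappa^2v}$. Choose
$$
x=q_0+z(\sigma-1)/\kappa+\operatorname{tr}(HE)-h,\qquad h=C'(N^2+N\sqrt v).
$$
Here $z(\sigma-1)/\kappa\asymp v$ and $|\operatorname{tr}(HE)|\le CN$. Expanding $\Phi$ at $z$ shows that (4) is at least
$$
\delta+p(q_0)h/\sigma-C(N^2+N\sqrt v+h^2).
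$$
This is at least $\delta$ if $C'$ is large and then $e_0$ is small. Thus $q(\Lambda+E)\ge x$, and Young's inequality absorbs $N\sqrt v$.

Finally, (2) and the implicit function theorem show that the derivative of $q$ at $\Lambda$ in a feasible direction $E$ is $\operatorname{tr}(HE)$. We have $\|H\|_F\le C$, and $q$ is homogeneous of degree one. Integration along segments gives the Lipschitz bound. □

## B Gaussian approximation at upper quantiles

Write $|\xi|_\Lambda^2:=\xi^\top\Lambda\xi$.

**Proposition 6 (Berry–Esseen bound without eigenvalue conditions).** *Let $(\xi_i,\ell_i)\in\mathbb R^d\times\mathbb R$, $i\le T$, be iid and centered, with $\operatorname{Cov}\xi_i=\Lambda/T$ and $\|\Lambda\|_F=1$. Suppose*
$$
T\,\mathbb E|\xi_1|_\Lambda^4+T^2\,\mathbb E\langle\xi_1,\xi_2\rangle^4+T\,\mathbb E\ell_1^2\le\beta^2 .
$$
*Then $X:=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle+\sum_i\ell_i$ satisfies*
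$$
|\mathbb P\{X>b\}-\mathbb P\{Q_\Lambda>b\}|\le C\beta\qquad\text{for }|b-q_0|\le c_2.
$$

### B.1 Auxiliary results

We may assume $\beta$ is small. Jensen's inequality gives $1/T\le\beta^2$. Truncating the $\ell_i$ at one and recentering changes $X$ by a constant of size at most $\beta^2$, outside probability $\beta^2$. By Lemma 4(3), it suffices to treat $|\ell_i|\le2$ and $|b-q_0|\le c_1$.

A *hybrid* replaces some pairs by independent pairs with $\xi_i\sim N(0,\Lambda/T)$ and $\ell_i=\|\xi_i\|^2-\operatorname{tr}\Lambda/T$. When all are replaced, $X$ has the law of $Q_\Lambda$. Every hybrid satisfies, for $i\ne j$,
$$
T\,\mathbb E|\xi_i|_\Lambda^4+T^2\,\mathbb E\langle\xi_i,\xi_j\rangle^4+T\,\mathbb E(\ell_i^2+\ell_i^4)\le C\beta^2 .
$$

Put $S=\sum_i\xi_i$, $Y=\Lambda^{1/2}S$ and $\Xi=(X,Y)$. A subscript $i$ on these quantities means that pair $i$ is deleted. Let $\mathcal F_i$ be generated by the other pairs. The increment is
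$$
J_i:=\Xi-\Xi_i=(D_i,\Lambda^{1/2}\xi_i),\qquad D_i:=2\langle\xi_i,S_i\rangle+\ell_i .
$$
It is centered given $\mathcal F_i$. Expanding moments of independent sums gives
$$
\mathbb E\|Y_i\|^4+\mathbb E\|Y\|^4\le C,\qquad
\mathbb E[\|J_i\|^2\mid\mathcal F_i]\le\frac{C(1+\|Y_i\|^2)}T,\qquad
\mathbb E\|J_i\|^4\le\frac{C\beta^2}T.\tag{5}
$$
Set $u:=\beta^{1/100}$. The next lemma lets us divide by $\|Y\|$ near the threshold.

**Lemma 7 (Nondegeneracy).** *For every hybrid, possibly with one pair deleted, and every $t\ge u$,*
$$
\mathbb P\{X\ge q_0-3c_1,\ \|Y\|\le t\}\le Ct^{100}.
$$

*Proof.* Consider a Euclidean martingale $M$ with increments $d_i$ and $\langle M\rangle:=\sum_i\mathbb E_{i-1}\|d_i\|^2$. If $\|d_i\|\le2y$ and $\langle M\rangle\le y^2$, Bernstein's inequality (Pinelis, 1994) gives $\mathbb P\{\max_i\|M_i\|>Ly\}\le Ce^{-cL}$ in any dimension. For a general martingale, stop before $\langle M\rangle$ exceeds $y^2$, discard increments larger than $y$, and recenter. Recentering moves the path by at most $y$. Therefore
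$$
\mathbb P\{\max_i\|M_i\|>Ly\}\le\mathbb P\{\langle M\rangle>y^2\}+\sum_i\mathbb P\{\|d_i\|>y\}+Ce^{-cL}.\tag{6}
$$

We may assume $t\le t_0$ is small. Put $\mu=\operatorname{tr}(\Lambda G_t)\le1/t$ and write
$$
X=S^\top G_tS-\sum_i(\xi_i^\top G_t\xi_i-\ell_i)+U,\qquad U:=\sum_{i\ne j}\xi_i^\top(I-G_t)\xi_j .
$$
The first term is at most $\|Y\|^2/t$. The middle sum has mean at least $\mu-\beta^2/t$ and variance at most $C\beta^2/t^2$. By Lemma 4(2), outside probability $C\beta^2/t^2$ the event in the lemma forces
$$
U\ge q_0+\mu-4c_1\ge c(1+\mu).\tag{7}
$$

Take $L=t^{-1/5}$ and $y=\sqrt{t(1+\mu)}$. The martingale $V_i:=\Lambda^{1/2}(I-G_t)\sum_{j\le i}\xi_j$ has $\langle V\rangle\le t\mu$. By (6), $\max_i\|V_i\|\le Ly$ outside probability $C\beta^2/t^2+Ce^{-cL}$.

Next, $U$ is a sum of martingale increments $2\xi_i^\top(I-G_t)\sum_{j<i}\xi_j$, and $\langle U\rangle\le4\max_i\|V_i\|^2$. Since $|\xi_i^\top G_t\xi_j|\le|\xi_i|_\Lambda|\xi_j|_\Lambda/t$, the fourth moments of these increments sum to at most $C(\beta^2+\beta^4/t^4)\le C\beta^2$. Apply (6) with $2Ly$ in place of $y$. This gives $|U|\le2t^{1/10}\sqrt{1+\mu}$, which contradicts (7). The exceptional probabilities total at most $C\beta^2/t^2+Ce^{-cL}\le Ct^{100}$. □

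Define the envelope
$$
m(x,y):=1+\mathbf 1\{x\ge q_0-3c_1\}\max\{\|y\|,u\}^{-9}.
$$
Lemma 7 gives $\mathbb E\,m(\Xi)^4+\mathbb E\,m(\Xi_i)^4\le C$.

Let $J_i'$ be the increment obtained from an independent pair $(\xi_i',\ell_i')$ of either type. Put $\tau_i=\|J_i\|+\|J_i'\|$ and $m_i=m(\Xi_i)+u^{-9}\mathbf 1\{\tau_i>u/2\}$. By (5) and Cauchy–Schwarz,
$$
\sum_i\mathbb E\,m_i\tau_i^3\le\sum_i\Big[\big(\mathbb E\,m(\Xi_i)^2\tau_i^2\big)^{1/2}\big(\mathbb E\tau_i^4\big)^{1/2}+2u^{-10}\mathbb E\tau_i^4\Big]\le C\beta.\tag{8}
$$
When the primed pair is a copy of pair $i$, write $\tilde J_i=J_i-J_i'$, and let $\tilde D_i$ be its first coordinate.

**Lemma 8 (Sums of squared increments).** *In $L^2$ norm,*
$$
\Big\|\sum_i\tilde D_i|\tilde D_i|\Big\|_{L^2}+\Big\|\frac14\sum_i\tilde D_i\tilde J_i-(2\|Y\|^2,\Lambda Y)\Big\|_{L^2}\le C\beta .
$$

*Proof.* Each summand has the form $\varphi(\tilde J_i)$, where $\varphi(0)=0$ and $\|\varphi(v)-\varphi(v')\|\le(\|v\|+\|v'\|)\|v-v'\|$. Put $\zeta_i=\varphi(\tilde J_i)-\mathbb E[\varphi(\tilde J_i)\mid\mathcal F_i]$. Let a superscript $(j)$ denote deletion of pair $j$. Conditional centering gives, for $i\ne j$,
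$$
\mathbb E\langle\zeta_i,\zeta_j\rangle=\mathbb E\langle\zeta_i-\zeta_i^{(j)},\zeta_j-\zeta_j^{(i)}\rangle .
$$
Deletion changes $\tilde J_i$ by $(2h,0)$, where $h=\langle\xi_i-\xi_i',\xi_j\rangle$. Integrating first over $\xi_j$,
$$
\mathbb E\|\zeta_i-\zeta_i^{(j)}\|^2\le C\,\mathbb E\big[(\|\tilde J_i^{(j)}\|^2+h^2)h^2\big]\le\frac CT\mathbb E\|\tilde J_i^{(j)}\|^4+C\,\mathbb Eh^4\le\frac{C\beta^2}{T^2}.
$$
With (5), this gives $\mathbb E\|\sum_i\zeta_i\|^2\le C\beta^2$.

The conditional mean of $\tilde D_i|\tilde D_i|$ is zero by symmetry. That of $\tilde D_i\tilde J_i/4$ is
$$
T^{-1}(2\|Y_i\|^2,\Lambda Y_i)+O\big(\beta(1+\|Y_i\|)/T\big).
$$
Finally, $T^{-1}\sum_iY_i=(1-1/T)Y$ and $T^{-1}\sum_i\|Y_i\|^2=(1-2/T)\|Y\|^2+T^{-1}\sum_i|\xi_i|_\Lambda^2$. Replacing these averages by $Y$ and $\|Y\|^2$ costs $O(1/T)$ in $L^2$. □

### B.2 Proof of Proposition 6

**Removing the discontinuity.** Define
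$$
\mathcal Df:=2\|y\|^2\partial_xf+\langle\Lambda y,\nabla_yf\rangle-xf .
$$
Choose smooth $[0,1]$-valued cutoffs $\chi_1,\chi_2$. The first equals one near $b$ and is supported in $|x-b|\le c_1$. The second vanishes on $[0,1]$ and equals one on $[2,\infty)$. For $j=0,1,2$, set
$$
A_0=\chi_1(x)\chi_2(\|y\|/u),\qquad B_j=\frac{A_j}{2(j+1)\|y\|^2},\qquad A_{j+1}=-\mathcal DB_j .
$$
With the convention $(x-b)_+^0=\mathbf 1\{x>b\}$,
$$
\mathcal D[(x-b)_+^{j+1}B_j]=(x-b)_+^jA_j-(x-b)_+^{j+1}A_{j+1}.
$$
Summing over $j$ yields
$$
\mathbf 1\{x>b\}=\mathcal Df+h+\mathbf 1\{x>b\}\chi_1(x)\big(1-\chi_2(\|y\|/u)\big),\tag{9}
$$
where
$$
f=(x-b)_+B,\qquad B=\sum_{j=0}^2(x-b)^jB_j,\qquad h=\mathbf 1\{x>b\}(1-\chi_1)+(x-b)_+^3A_3.
$$
By Lemma 7, the last term of (9) has expectation $O(\beta)$.

Induction gives $\|\partial_x^i\nabla_y^lA_j\|_{\rm op}\le C_{i,l}\|y\|^{-l}(1+\|y\|^{-2j})$. Each $A_j$ is supported where $|x-b|\le c_1$ and $\|y\|\ge u$. Thus $B$, $h$ and their derivatives through order three are bounded by $Cm$, the third derivative of $h$ existing almost everywhere. Within distance $\tau_i$ of $\Xi_i$, they are bounded by $Cm_i$.

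**The smooth term.** Replace the pairs by Gaussian pairs one at a time, expanding $h$ about $\Xi_i$. First-order terms vanish. The two conditional covariance matrices of the increment differ only through $\ell_i$, by at most $C\beta(1+\|Y_i\|)/T$ in trace norm. Second-order terms therefore total $O(\beta)$. By (8), so do the remainders. Hence $\mathbb Eh(\Xi)$ is within $C\beta$ of its Gaussian value.

**The remaining term.** It suffices to show $|\mathbb E\,\mathcal Df(\Xi)|\le C\beta$ for both the original and the Gaussian array. Put $\Xi^i=(X^i,Y^i):=\Xi_i+J_i'$. Since $\sum_iD_i=2X-\sum_i\ell_i$, exchangeability gives
$$
\mathbb E\,Xf(\Xi)=\frac14\sum_i\mathbb E\,\tilde D_i\big(f(\Xi)-f(\Xi^i)\big)+\frac12\mathbb E\Big[f(\Xi)\sum_i\ell_i\Big].\tag{10}
$$
The last term is $O(\beta)$ by Cauchy–Schwarz. Write $I=\mathbf 1\{X>b\}$ and $I^i=\mathbf 1\{X^i>b\}$. Because $B$ vanishes for $|x-b|>c_1$, expanding the product $f=(x-b)_+B$ gives
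$$
|f(\Xi)-f(\Xi^i)-\langle\nabla f(\Xi),\tilde J_i\rangle|\le Cm_i\tau_i^2+|B(\Xi)|\,|\tilde D_i|\,|I-I^i|.
$$
By Lemma 8 and $\|\nabla f\|\le Cm$, the gradient terms in (10) sum to
$$
\mathbb E\big[2\|Y\|^2\partial_xf+\langle\Lambda Y,\nabla_yf\rangle\big]+O(\beta).
$$
The first remainder is controlled by (8). For the second, $I-I^i$ has the sign of $\tilde D_i$ whenever it is nonzero. Exchangeability therefore gives
$$
\begin{aligned}
\sum_i\mathbb E\,|B(\Xi)|\tilde D_i^2|I-I^i|
&=\sum_i\mathbb E\big(|B(\Xi)|+|B(\Xi^i)|\big)\tilde D_i|\tilde D_i|\,I\\
&\le2\|B(\Xi)\|_{L^2}\Big\|\sum_i\tilde D_i|\tilde D_i|\Big\|_{L^2}+C\sum_i\mathbb E\,m_i\tau_i^3\le C\beta .
\end{aligned}
$$
Taking expectations in (9) completes the proof. □

## C Coverage: Theorem 1

Put $\rho:=r/T$ and $\widehat\Sigma:=T^{-1}\sum_t(W_t-\bar W)(W_t-\bar W)^\top$. Then $T(R^*)^2=\operatorname{tr}\widehat\Sigma+q(\widehat\Sigma)$. We may assume $\Delta=0$, and also $T\ge T_0$ after enlarging $C$.

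### C.1 Large effective rank

We show that noncoverage is at most $\delta/2$ when $\rho\ge\rho_0$, for a large constant $\rho_0$. Scale so that $\operatorname{tr}\Sigma=1$. Outside probability $C/T$,
$$
\|\widehat\Sigma\|_F\ge\operatorname{tr}\widehat\Sigma/\sqrt T\ge1/(2\sqrt T).
$$
Splitting the Gram matrix into diagonal and off-diagonal parts gives
$$
\|\widehat\Sigma\|_{\rm op}\le T^{-1}\max_i\|W_i\|^2+T^{-1}\Big(\sum_{i\ne j}\langle W_i,W_j\rangle^2\Big)^{1/2}.
$$
The first term is $o_P(T^{-1/2})$ uniformly over the class, because $k>4$. The second has mean square at most $1/r$.

For large $\rho_0$ and $T_0$, the ratio $\|\widehat\Sigma\|_{\rm op}/\|\widehat\Sigma\|_F$ is thus below any prescribed constant outside probability $\delta/4$. The classical Berry–Esseen theorem for $\sum_j\lambda_j(Z_j^2-1)$ then gives $q(\widehat\Sigma)\ge z\|\widehat\Sigma\|_F\ge z/(2\sqrt T)$. On the other hand,
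$$
T\|\bar W\|^2-\operatorname{tr}\widehat\Sigma=T^{-1}\sum_{i\ne j}\langle W_i,W_j\rangle+\|\bar W\|^2
$$
has $L^1$ norm at most $\sqrt{2/r}+1/T$. Markov's inequality proves the claim.

### C.2 Effective rank at most $\rho_0T$

Put
$$
\xi_i=\frac{W_i}{\sqrt{T\|\Sigma\|_F}},\qquad\Lambda=\frac{\Sigma}{\|\Sigma\|_F},\qquad\beta=\frac{K^2r^a}{\sqrt T}.
$$
Since $a<1/2$, $\beta$ is uniformly small for large $T_0$. The moment assumption gives $T\,\mathbb E\|\xi_1\|^k\le\beta^{k-2}$, or $\|\xi_1\|\le\beta$ when $k=\infty$.

**Truncation.** For $j=0,1,2$,
$$
T\,\mathbb E\|\xi_1\|^j\mathbf 1\{\|\xi_1\|>\beta^{1/4}\}\le\beta^{1+j/4}.
$$
Truncation at $\beta^{1/4}$ thus changes the sample with probability at most $\beta$. It shifts the mean of the sum by at most $\beta$, and changes $\Lambda$ by at most $2\beta$ in trace norm. Recenter, rescale to restore $\|\Lambda\|_F=1$, and keep the same notation. Then
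$$
\|\xi_1\|^4\le C\beta,\qquad\operatorname{tr}\Lambda\asymp\sqrt r,\qquad T\,\mathbb E\|\xi_1\|^4\le C\rho,
$$
$$
T\,\mathbb E|\xi_1|_\Lambda^2\|\xi_1\|^2\le C\beta^2,\qquad T^2\,\mathbb E\langle\xi_1,\xi_2\rangle^2\|\xi_1\|^2\|\xi_2\|^2\le C\beta^4.\tag{11}
$$
For (11), note that $T|\xi_1|_\Lambda^2$ and $T^2\langle\xi_1,\xi_2\rangle^2$ have mean one. Apply Jensen's inequality under these weights with exponent $k/2-1$. Then use $|\xi_1|_\Lambda\le\|\xi_1\|$ and Cauchy–Schwarz.

Let $U=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle$ and $e_i=\xi_i\xi_i^\top-\Lambda/T$. Put $E_0=\sum_ie_i$ and $E=E_0-SS^\top/T$. Outside the truncation event, noncoverage means
$$
U+2\langle\nu,S\rangle+\|\nu\|^2+\|S\|^2/T>q(\Lambda+E),\tag{12}
$$
where $\nu$ is the deterministic mean shift and $\|\nu\|\le C\beta$.

**The covariance error.** Each of the next three statements fails with probability $O(\beta)$.

*(a) $\|E-E_0\|_F=\|S\|^2/T\le\beta$.* Its mean is at most $C\sqrt r/T\le C\beta^2$.

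*(b) $c\rho-C\beta\le\|E_0\|_F^2\le C$, and $\sum_i\|\xi_i\|^2\ge c\sqrt r$.* The sum $\sum_i\|\xi_i\|^2$ has mean $\operatorname{tr}\Lambda$ and variance at most $Cr/T$, which gives the second assertion. Consequently,
$$
\sum_i\|e_i\|_F^2\ge\frac1{2T}\Big(\sum_i\|\xi_i\|^2\Big)^2-\frac1T\ge c\rho-\beta .
$$
This diagonal sum has mean at most $C\rho$ and variance at most $C\beta\rho$, which bounds it above. By (11), the off-diagonal sum $\sum_{i\ne j}\operatorname{tr}(e_ie_j)$ has mean square at most $C\beta^4$.

*(c) $N(E_0)^2\le\varepsilon\rho+\beta$, for any fixed $\varepsilon>0$.* The matrices $G$ and $\Lambda R_0$ commute with $\Lambda$ and have eigenvalues of modulus at most $C\lambda_j$. By (11), the first three terms of $N(E_0)^2$ therefore have mean $O(\beta^2)$. Also $\mathbb Ee_1^2\preceq\mathbb E\|\xi_1\|^2\xi_1\xi_1^\top$, so
$$
\mathbb E\operatorname{tr}E_0^4\le T\,\mathbb E\operatorname{tr}e_1^4+3T^2\operatorname{tr}\big[(\mathbb Ee_1^2)^2\big]\le C(\beta\rho+\beta^4).
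$$
Markov's inequality bounds the failure probability by $C\beta/\varepsilon$.

**Conclusion.** Choose $V$ from (b), then $\varepsilon$ small, then $T_0$ large. On (a)–(c), Lemma 5 gives
$$
q(\Lambda+E)\ge q_0+\operatorname{tr}(HE_0)+c\rho-C\beta .
$$
Set $\ell_i=2\langle\nu,\xi_i\rangle-\operatorname{tr}(He_i)$, so that $T\,\mathbb E\ell_i^2\le C\beta^2$. Then (12) implies
$$
U+\sum_i\ell_i>q_0+c\rho-C\beta.\tag{13}
$$
Reduce $c$ so that $c\rho_0\le c_2$. By Proposition 6 and Lemma 4(3), event (13) has probability at most $\delta-c\rho+C\beta$. Together with Appendix C.1, this proves (1). □

## D Worst-case undercoverage: Theorem 2

The excess in (1) is positive only if $\bar r\le CT^{1/(2-2a)}=CT^{1-\gamma}$. It is then at most $CT^{-\gamma}$. At $k=4$ the upper bound is trivial.

**Construction.** Let $W_t=(A(B_t-\pi),V_t)$. Here $B_t$ is Bernoulli with parameter $\pi$, and $V_t$ is independent and uniform on the signed coordinate vectors of $\mathbb R^{T^3}$. For a small constant $\varepsilon$, put
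$$
s^2=T\pi(1-\pi),\qquad A^4=\frac T{\varepsilon s^3},\qquad z_1=\Phi^{-1}(1-\delta/2).
$$
Given a large constant $L$, choose $\pi<1/2$ so that

- $s\in[LT^\gamma,2LT^\gamma]$;
- $j:=T\pi+z_1^2/2$ is an integer;
- $z_1s\in[h-1/4,h-1/8]$ for some integer $h$.

This is possible because a unit step in $T\pi$ changes $s$ by $O(1/s)$. Note that $\pi\to0$. We have $\operatorname{tr}\Sigma\ge1$ and
$$
(\mathbb E\|W_1\|^k)^{1/k}\le1+A(s^2/T)^{1/k}\le1+\varepsilon^{-1/4}L^{-(3/4-2/k)}.
$$
So the law belongs to $\mathcal P_{k,K}$ once $L$ is large.

**The coverage event.** Put $Y=\sum_tB_t-T\pi$. Outside probability $O(s^{-2})$, the $V_t$ are orthonormal and $|Y|\le s^2/2$. The ball then covers zero exactly when $Y^2$ is at most the $(1-\delta)$-quantile of
$$
(\hat s^2+A^{-2})Z_0^2+A^{-2}(\chi^2_{T-2}-T),\qquad\hat s^2=s^2+(1-2\pi)Y-Y^2/T,
$$
where the two terms are independent. We bound this quantile from above by dropping $-Y^2/T$ and centering the second term.

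The tail function of $Z_0^2$ is bounded, and smooth near $z_1^2$. Hence $\mathbb P\{Z_0^2>z_1^2+x\}\le\delta-cx+Cx^2$ for all $x$, where $c$ is its density at $z_1^2$. Adding independent centered noise of variance $v$ to $bZ_0^2$ therefore raises its quantile by at most $Cv/b$, provided $v/b^2$ is small. Here $b\asymp s^2$, $v\le2\varepsilon s^3$ and $A^{-2}=o(s)$. Coverage thus implies
$$
Y^2\le z_1^2\big(s^2+(1-2\pi)Y\big)+C\varepsilon s .
$$
For small $\varepsilon$ and large $L,T$, completing the square gives $|Y-z_1^2/2|\le z_1s+1/10<h$. Since $Y-z_1^2/2$ is an integer, $|\sum_tB_t-j|\le h-1$.

**Its probability.** Uniformly over bounded $y=(i-T\pi)/s$, Stirling's formula gives
$$
\mathbb P\Big\{\sum_tB_t=i\Big\}=\frac{\phi(y)}s\Big[1+\frac{(1-2\pi)(y^3-3y)}{6s}+O(s^{-2})\Big].
$$
Sum over $|i-j|\le h-1$ by the midpoint rule. The range of $y$ is symmetric up to a shift of $O(1/s)$. Both the shift and the odd correction therefore contribute $O(s^{-2})$. Since $h-1/2\le z_1s-1/4$, coverage is at most
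$$
2\Phi\Big(z_1-\frac1{4s}\Big)-1+O(s^{-2})\le1-\delta-\frac cs
$$
for large $L$. As $s\asymp T^\gamma$, the lower bound follows. □

## E Width and finite-sample coverage: Theorem 3

Chernoff's bound gives $\mathbb P\{Z^\top AZ\le t\operatorname{tr}A\}\le\sqrt{et}$ for nonzero $A\succeq0$. Hence
$$
\operatorname{tr}A+q(A)\ge\operatorname{tr}A/(4e).\tag{14}
$$

**Coverage.** If $\rho\ge\rho_0$, Appendix C.1 applies. Otherwise, (a) and (b) of Appendix C.2 give $\operatorname{tr}(\Lambda+E)\ge c\sqrt r$. By (14), enlarging the radius by the factor $1+C_1/\sqrt T$ raises the threshold in (13) by at least $cC_1\sqrt\rho$. Noncoverage is then at most
$$
\delta+C\beta-c\min\{C_1\sqrt\rho,1\}.
$$
Since $\beta\le K^2\sqrt\rho$ and $\beta$ is uniformly small, this is at most $\delta$ for large $C_1$ and $T_0$.

**Width.** Use the normalization of Appendix C.2 without truncation. We claim that the $(1-\delta)$-quantile of $\|S\|^2-\operatorname{tr}\Lambda$ is within $C\sqrt\rho$ of $q_0$. If $\rho$ is below a small constant, apply Proposition 6 with $\ell_i=\|\xi_i\|^2-\mathbb E\|\xi_i\|^2$ and $\beta=C\sqrt\rho$, followed by Lemma 4(3). Otherwise use Chebyshev's inequality, since the variance is at most $2+K^4\rho\le C\rho$ and $|q_0|\le C\sqrt\rho$. In the original scale,
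$$
|TR_{\rm or}^2-\operatorname{tr}\Sigma-q(\Sigma)|\le C\operatorname{tr}\Sigma/\sqrt T .
$$
The Lipschitz bound of Lemma 5 and the fourth-moment bound give
$$
\mathbb E|T(R^*)^2-\operatorname{tr}\Sigma-q(\Sigma)|\le\mathbb E|\operatorname{tr}(\widehat\Sigma-\Sigma)|+C\,\mathbb E\|\widehat\Sigma-\Sigma\|_F\le C\operatorname{tr}\Sigma/\sqrt T .
$$
By (14), $TR_{\rm or}^2\ge c\operatorname{tr}\Sigma$ for $T\ge T_0$. Divide by $TR_{\rm or}^2$ and use $|x-1|\le|x^2-1|$ for $x\ge0$. □
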